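# On the Near-Equivalence of Membership Inference and Weighted Approximate Attribute Inference for Weakly Dependent Binary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model that reveals whether a record was in its training set need not reveal the record's missing attributes. Zhao et al. observed this on classifiers, found that attributes could still be inferred approximately, and proposed defenses aimed only at approximate inference. In this paper, we determine how far the two risks can be separated. We consider records with $m$ binary attributes that, given the label, are weakly dependent and not close to deterministic. The attacker knows the distribution and may weight its guesses by confidence. We prove that for every learning algorithm, membership advantage $\delta$ (beyond a term due to the label) yields approximate attribute inference with advantage $\Omega(\delta/\log m)$ over imputation, and that the factor $\log m$ is optimal. The hybrid argument gives only $\delta/m$. Given a conditional sampler for the data, a polynomial-time black-box reduction loses only a further factor $\log(\log m/\delta)$. If either the weights or the assumption on the data is dropped, the gap can be polynomial in $m$.

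## 1. Introduction

Models trained on personal records are routinely audited with membership inference (MI) attacks, which decide whether a given record was used in training [2, 3]. A standing objection to such audits is that the attacker must already hold the whole record. A more direct harm is attribute inference (AI), in which the attacker holds part of a record and uses the model to learn the rest.

Yeom et al. [3] proved that AI advantage implies MI advantage, and pointed out that no similar result was known in the other direction. Later evidence suggested that there is none. Zhao et al. [1] found that classifiers vulnerable to MI resist exact AI, because the attacks cannot tell a member from its close neighbors. Jayaraman and Evans [5] found that black-box AI attacks rarely improve on imputation from the data distribution.

Zhao et al. also introduced *approximate attribute inference* (AAI), in which the guess only has to be close to the truth. In their experiments AAI succeeded on models vulnerable to MI, and it improved with overfitting. They asked how close the guesses can get, and suggested defenses that stop AAI while tolerating MI. This leaves a basic question: is the link between MI and AAI a feature of the models tested, or does it hold for every learning algorithm?

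We show that it holds for every learning algorithm, under two conditions. First, the attacker may weight its guesses, or at least abstain on some attributes. Second, the data distribution is *regular*: the $m$ attributes are binary and, given the label and any known attributes, the others are weakly correlated and not nearly constant. Neither condition can simply be removed. As in [1], the attacker knows the distribution. Below, $\delta$ denotes MI advantage in excess of $\frac12\sqrt{(k-1)/n}$, which bounds what the label alone reveals with $k$ classes and $n$ training records.

Our contributions are the following.

- On regular data, MI advantage $\delta$ implies weighted AAI advantage $\Omega(\delta/\log m)$ over imputation, for a random set of missing attributes of a suitable size (Theorem 1). So no defense can keep $\delta$ constant while making this advantage $o(1/\log m)$.
- Given a conditional sampler for the data, we turn any MI attack into such an AAI attack in polynomial time, at a further cost of $\log(\log m/\delta)$. Ordinary Hamming distance with abstentions suffices at polylogarithmic cost (Theorem 2). A generalization gap exceeding the label term therefore gives a label-only AAI attack (Corollary 1).
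- For regular data with conditionally independent attributes, an MI attack with a very low false positive rate gives a guess so close that imputation almost never matches it (Theorem 3).
- The factor $\log m$ is optimal. Without weights or abstentions the gap can be $\Omega(\sqrt m/\log n)$, and without regularity it can be $\Omega(m/\log m)$ (Theorem 4).

## 2. Formal Treatment of Membership and Approximate Attribute Inference

### 2.1 Notation and Definitions

We write $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|$ for the operator norm, TV for total variation distance, and $\log z$ for $\max\{1,\log_2 z\}$. The positive constants $c,C$ are absolute, and $c_\kappa,C_\kappa$ depend only on $\kappa$. They may change from line to line.

**Records and Models.** A record is a pair $(x,y)\in\{-1,1\}^m\times[k]$ drawn from a distribution $\mathcal D$. The label $y$ is given to the adversary; the case $k=1$ covers adversaries who receive no label. A *learner* is any randomized map from a dataset $X\leftarrow\mathcal D^n$ to a model $h$. Here $h$ stands for everything exposed to the adversary, whether parameters or input-output behavior. Put
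$$\eta=\tfrac12\sqrt{(k-1)/n}.$$

**Portions and Siblings.** A *mask* $S\subseteq[m]$ is a set of missing attributes. With $T=[m]\setminus S$, the *portion* of $x$ is $x_T$. The *imputed sibling* $x^T$ is a fresh sample from $\mathcal D(\cdot\mid y,x_T)$. It agrees with $x$ on $T$ and is drawn without looking at the model.

**Definition 1 (Regular Distribution).** Let $\kappa\ge1$ be an integer. We call $\mathcal D$ *$\kappa$-regular* if, for every nonempty mask $S$ and every possible $(y,x_T)$, the covariance matrix $\Sigma$ of $x_S$ under $\mathcal D(\cdot\mid y,x_T)$ satisfies
$$\|\Sigma\|\le\kappa\qquad\text{and}\qquad \Sigma(j,j)\ge1/\kappa\quad\text{for all }j\in S.$$

The first condition is a form of spectral independence [7]. The second makes neighboring records comparably likely, in the spirit of the neighbor assumption of [1]. The uniform distribution is 1-regular. Naive Bayes distributions with probabilities bounded away from 0 and 1 are regular with $\kappa$ independent of $m$. By Föllmer's covariance estimate [8], so are class-conditional Ising models with bounded fields whose absolute interactions have row sums at most a constant below 1.

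**Definition 2 (Balls).** A guess $x'\in\{-1,1\}^S$, weights $\omega_j\ge0$ and a real radius $\alpha$ define the *ball*
$$B=\Big\{z\in\{-1,1\}^S:\ \sum_{j\in S}\omega_j\mathbf 1[z_j\ne x'_j]\le\alpha\Big\}.$$
The ball is *plain* if every weight is 0 or 1. A weight of 0 is an abstention.

Balls are the same as halfspaces. Indeed, $\{z:\langle u,z\rangle\ge\theta\}$ is the ball with $x'_j=\operatorname{sign}u(j)$, $\omega_j=|u(j)|$ and $\alpha=(\sum_j\omega_j-\theta)/2$.

### 2.2 Formal Results: Relationship between the Two Notions

**Experiment 1 (Membership Inference [3]).**

1. Train $h$ on $X\leftarrow\mathcal D^n$.
2. Draw $(x,y)$ uniformly from $X$ (a member), or independently from $\mathcal D$ (a non-member).
3. The adversary receives $(h,y,x)$ and accepts or rejects.

Its advantage is its acceptance probability on members minus that on non-members. Let $\mathcal P$ and $\mathcal Q$ be the two laws of $(h,y,x)$. The best advantage is $\mathrm{Adv}_{\rm MI}=\mathrm{TV}(\mathcal P,\mathcal Q)$.

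**Experiment 2 (Weighted Approximate Attribute Inference).**

1. The adversary announces a size $s$. A uniformly random mask $S$ of that size is drawn.
2. Train $h$ on $X\leftarrow\mathcal D^n$, and draw $(x,y)$ uniformly from $X$.
3. The adversary receives $(h,y,S,x_T)$ and announces a ball $B$.

**Definition 3 (AAI Advantage).** The advantage in Experiment 2 is
$$\Pr[x_S\in B]-\Pr[(x^T)_S\in B].$$
Its supremum over all adversaries is $\mathrm{Adv}_{\rm AAI}$.

**Comparison with the Original Definition.** In [1] the metric and radius are fixed, and the baseline is a non-member. We let the adversary choose weights and radius, and this calls for a stricter baseline. Otherwise the adversary could run MI on the portion and announce a huge or an empty ball, without learning anything about the missing attributes. Under Definition 3 that strategy has advantage zero, as does every strategy that ignores the model.

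Our main result is that the two advantages determine each other up to a logarithm.

**Theorem 1.** *If $\mathcal D$ is $\kappa$-regular, then for every learner*
$$\tfrac12\,\mathrm{Adv}_{\rm AAI}\ \le\ \mathrm{Adv}_{\rm MI}\ \le\ \eta+C\kappa^7\log m\cdot\mathrm{Adv}_{\rm AAI}.$$

*Proof.* See Section 4.1. ∎

The adversary in Theorem 1 need not be efficient. An efficient one does almost as well.

**Theorem 2.** *Let $\mathcal D$ be $\kappa$-regular, and let $\mathcal A$ be an MI adversary with advantage at least $\eta+\delta$, where $\delta>0$. Suppose that we are given $\kappa$, $\delta$, and oracles for $\mathcal A$ and for sampling from the distributions $\mathcal D(\cdot\mid y,x_T)$. Then there are AAI adversaries that run in time $\mathrm{poly}(m,\kappa,1/\delta)$, access the model only through $\mathcal A$, and have advantage at least*

*(a) $c_\kappa\,\delta\big/\big(\log m\cdot\log(\log m/\delta)\big)$, using weighted balls;*

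*(b) $c_\kappa\,\delta/\log^4(m/\delta)$, using plain balls.*

*Proof.* See Section 4.2 and Appendix A. ∎

**How Close Is the Guess?** MI attacks are often evaluated at low false positive rates [9]. In this regime the conclusion is stronger.

**Theorem 3.** *Let $\mathcal D$ be $\kappa$-regular, with attributes independent given the label. Suppose that an MI adversary accepts exactly when $x\in A_{h,y}$, where $\mathcal D(A_{h,y}\mid y)\le e^{-\lambda}$ for all $h,y$ and $\lambda\ge C_\kappa$. Let $\tau$ be its acceptance probability on members. Then some AAI adversary, not necessarily efficient, has*
$$\Pr[x_S\in B]\ge\frac{c_\kappa\,\tau}{\log(m/\lambda)},\qquad \Pr[(x^T)_S\in B]\le\exp\Big(-\frac{c_\kappa\,\lambda}{\log(m/\lambda)}\Big).$$

*Proof.* See Appendix B. ∎

**Limits.** The logarithm, the weights and some assumption on the data are all needed.

**Theorem 4.** *Let $m$ be sufficiently large and $1\le n\le2^{m^{1/6}}$. In each of the following cases there is a learner with $\mathrm{Adv}_{\rm MI}\ge0.49$ and the stated bound.*

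*(a) For uniform attributes and $k=1$: $\mathrm{Adv}_{\rm AAI}\le C/\log m$.*

*(b) For uniform attributes and $k=1$: every adversary that gives weight 1 to all masked attributes has advantage at most $C\log n/\sqrt m$. This includes exact attribute inference.*

*(c) For a certain non-regular distribution with $k\le m$: $\mathrm{Adv}_{\rm AAI}\le C\log m/m$.*

*Proof.* See Appendix C. ∎

Releasing the model in (a) only with probability $\delta$ multiplies both advantages by $\delta$. Hence the factor $\log m$ in Theorem 1 is also optimal for small advantages.

## 3. Attack Methodology

Reveal the attributes in random order, and track the probability that an MI attack accepts an imputed completion. Each change in this probability is the payoff of a small linear bet on the next attribute. The hybrid argument [6] picks one such bet and loses a factor $m$. We instead accumulate the bets over many steps and place them all on attributes that are still masked.

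The difficulty is that the law of a member given the model is arbitrary. A linear statistic could owe its mean to rare, huge values, and then it would not give a useful ball. We therefore control the statistic for every fixed record, using only the randomness of the order.

### 3.1 Transferring a Score to Masked Attributes

Let $\mathcal D$ be $\kappa$-regular. Fix $h$, $y$, a set $T$ with values $x_T$, and a *window* $W\subseteq[m]\setminus T$ of size $N$. Reveal attributes $j_1,j_2,\dots$, chosen uniformly from $W$ without replacement. Let $V_i$ list the first $i$ indices and their values. Let $W_i$ be the unrevealed part of $W$, and put $N_i=N-i$.

Let $\mu_i$ and $\Sigma_i$ be the mean and covariance of $x_{W_i}$ under $\mathcal D(\cdot\mid y,x_T,V_i)$. Define
$$r_i=x_{W_i}-\mu_i,\qquad\Gamma_i=\Sigma_i\,\mathrm{diag}(\Sigma_i)^{-1},$$
both extended by zeros to $W$. Then $|r_i(j)|\le2$ and $\|\Gamma_i\|\le\kappa^2$. A conditional mean given one binary variable is affine in that variable, with slope equal to covariance over variance. This gives the standard update (cf. [10])
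$$r_{i+1}=r_i-r_i(j)\,\Gamma_i\mathbf e_j,\qquad j=j_{i+1},\tag{1}$$
where $\mathbf e_j$ is the $j$th basis vector.

**Definition 4 (Score).** Let $1\le L\le N/(4\kappa^2)$ and $\beta\ge1$. A *$\beta$-score* is a sequence $M_0,\dots,M_L\in[0,1]$, with $M_i$ determined by $V_i$, such that
$$M_{i+1}-M_i=a_i(j)+w_i(j)\,r_i(j),\qquad j=j_{i+1}.$$
Here $a_i,w_i\in\mathbb R^{W_i}$ are determined by $V_i$, the entries of $a_i$ sum to zero, and $|a_i|,|w_i|\le\beta\sqrt{N/L}$.

Given a score, define vectors in $\mathbb R^W$ by
$$u_0=0,\qquad u_{i+1}=\big(I-\Gamma_i^{\top}/N_i\big)^{-1}\big(u_i+w_i/N_i\big).\tag{2}$$
Put $U_i=\langle u_i,r_i\rangle$ and $U=U_L$. Note that $U$ is an affine function of the unrevealed attributes, with coefficients computed from the revealed ones.

**Lemma 1.** *We have $|u_L|\le\beta/\kappa$. For every fixed $x$,*
$$U=M_L-M_0-Z,$$
*where $Z$ is the final value of a mean-zero martingale with respect to the random order. Its increments are at most $8\beta\sqrt{N/L}$ in absolute value, and their conditional variances sum to at most $22\beta^2$.*

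*Proof.* Since $N_i\ge3N/4$, we have $\|\Gamma_i\|/N_i\le1/(3L)$. Any product of at most $L$ of the inverses in (2) therefore has norm at most $(1-\frac1{3L})^{-L}\le\frac32$. Thus
$$|u_i|\le\tfrac32\cdot L\cdot\tfrac4{3N}\cdot\beta\sqrt{N/L}=2\beta\sqrt{L/N}\le\beta/\kappa.$$

Put $v_i=w_i+\Gamma_i^\top u_{i+1}$ and $\xi_i(j)=a_i(j)+v_i(j)r_i(j)$. Let $\bar\xi_i$ be the average of $\xi_i$ over $W_i$. Equation (2) says that $u_{i+1}=u_i+v_i/N_i$. As $a_i$ sums to zero, $\langle u_{i+1},r_i\rangle=U_i+\bar\xi_i$. By (1), with $j=j_{i+1}$,
$$U_{i+1}=U_i+\bar\xi_i-(\Gamma_i^\top u_{i+1})(j)\,r_i(j).$$
Consequently
$$(M_{i+1}-M_i)-(U_{i+1}-U_i)=\xi_i(j_{i+1})-\bar\xi_i.\tag{3}$$
For fixed $x$, the vector $\xi_i$ is determined by $V_i$ and $j_{i+1}$ is uniform in $W_i$. So (3) is a martingale difference.

Finally, $|\Gamma_i^\top u_{i+1}|\le2\kappa^2\beta\sqrt{L/N}\le\frac12\beta\sqrt{N/L}$. Hence $|\xi_i|\le|a_i|+2|v_i|\le4\beta\sqrt{N/L}$. This bounds the increments, and each conditional variance is at most $|\xi_i|^2/N_i\le22\beta^2/L$. ∎

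### 3.2 The Attack

Fix $t$, $L$ and $N$, and announce mask size $m-t-L$. Order the known attributes at random. Call the first $t$ of them $T$ and the others $j_1,\dots,j_L$. Complete the window $W$ with $N-L$ random masked attributes. This reproduces Section 3.1 with uniformly random $T$ and $W$.

Given a score and a number $R\ge1$, draw $\theta$ uniformly from $[-R,R]$ and announce the ball
$$\Big\{z:\ \sum_{j\in W_L}u_L(j)\big(z_j-\mu_L(j)\big)\ge\theta\Big\}.$$
The sum equals $U$ at the true record. Let $\tilde U$ be its value at the sibling imputed from all $t+L$ known attributes. Given the adversary's view, $\tilde U$ has mean zero and variance at most $\kappa|u_L|^2\le\beta^2$.

Let $\mathrm{clip}(z)$ be the point of $[-R,R]$ nearest to $z$, and let $\rho(z)=z-\mathrm{clip}(z)$. Since $\Pr[\theta\le z]=\frac12+\mathrm{clip}(z)/(2R)$, Lemma 1 shows that the attack's advantage satisfies
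$$2R\cdot\mathrm{Adv}=\mathbb E[M_L-M_0]-\mathbb E[\rho(U)-\rho(\tilde U)].\tag{4}$$

**Stages.** Set $t_0=0$. While $s_p=m-t_p$ is positive, set
$$b_p=\max\{1,\lfloor s_p/(16\kappa^2)\rfloor\},\qquad t_{p+1}=t_p+b_p.$$
Stage $p$ is *long* if $s_p\ge16\kappa^2$, and *short* otherwise. In both cases $b_p\ge s_p/(32\kappa^2)$. So the number of stages is $K\le1+32\kappa^2\ln m$.

## 4. From Membership Inference to Attribute Inference

We first account for the label.

**Lemma 2.** *For a member $(x,y)$, the law of $(h,y,x^\emptyset)$ is within total variation $\eta$ of $\mathcal Q$.*

*Proof.* In both laws the attributes are drawn afresh given the label, so it suffices to compare the pairs $(h,y)$. Given $X$ and $h$, a member's label follows the empirical label distribution, and a non-member's follows the true one, say $(\pi_y)$. Their expected distance is at most $\frac12\sum_y\sqrt{\pi_y(1-\pi_y)/n}$, which is at most $\eta$ by Cauchy–Schwarz. ∎

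### 4.1 The Optimal Bound

For $T\subseteq T'$ and a member $(x,y)$, define
$$\Delta(T,T')=\mathrm{TV}\big((h,y,x_{T'}),\ (h,y,(x^T)_{T'})\big).$$
Let $\Delta(t,t')$ be its average over uniformly random nested sets of sizes $t$ and $t'$. For $t\le t'\le t''$,
$$\Delta(t,t')\le\Delta(t,t'')\le\Delta(t,t')+\Delta(t',t'').\tag{5}$$
The first inequality holds by dropping attributes. For the second, imputing from $T'$ maps $x_{T'}$ to $x^{T'}$ and maps $(x^T)_{T'}$ to a copy of $x^T$. These two imputed records, together with $(h,y)$, are therefore within $\Delta(T,T')$ of each other, and the triangle inequality applies.

Write $\varepsilon=\mathrm{Adv}_{\rm AAI}$. Every event concerning a single masked attribute is a ball, so
$$\Delta(t,t+1)\le\varepsilon.\tag{6}$$
With (5) and Lemma 2, this is the hybrid bound $\mathrm{Adv}_{\rm MI}\le\eta+m\varepsilon$, which holds for every $\mathcal D$.

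The next lemma handles a whole stage at once. Its key point is that the clipping error in (4) is itself a small test that compares a member with its sibling. This allows $R$ to be independent of $m$.

**Lemma 3.** *Let $p$ be a long stage, and put $t=t_p$, $b=b_p$ and $N=8\kappa^2b$. For every $R\ge1$,*
$$\Delta(t,t+b)\le2R\varepsilon+\frac{34\kappa^3}{R}\,\Delta(t,t+N).$$

*Proof.* Note that $N\le s_p/2$. We use the attack of Section 3.2 with $L=2b=N/(4\kappa^2)$.

*The score.* For each pair $T\subseteq T'$, fix a $\{0,1\}$-valued test $\varphi_{T,T'}(h,y,x_{T'})$ that attains $\Delta(T,T')$. For $b<d\le2b$, let $\varphi^d$ be the test for $T'=T\cup\{j_1,\dots,j_d\}$. Let $M_i^d$ be the expectation of $\varphi^d$ given $V_i$, when the later indices are drawn from $W_i$ and the unrevealed values from $\mathcal D(\cdot\mid y,x_T,V_i)$. Put
$$M_i=\frac1b\sum_{d=b+1}^{2b}M_i^d.$$
Averaging over the member, $T$, $W$ and the order, and using (5),
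$$\mathbb E[M_L-M_0]=\frac1b\sum_{d=b+1}^{2b}\Delta(t,t+d)\ge\Delta(t,t+b).\tag{7}$$

*Its increments.* The increment $M^d_{i+1}-M^d_i$ vanishes for $i\ge d$. Let $i<d$, fix $V_i$, and take expectations as in the definition of $M_i^d$. The set $J=\{j_{i+1},\dots,j_d\}$ is a uniform subset of $W_i$ of density $q=(d-i)/N_i$, independent of the unrevealed values. Put $\psi=\varphi^d-M_i^d$, so that $\mathbb E\psi=0$ and $\mathbb E\psi^2\le\frac14$.

The test does not depend on the order of $J$. So when $j_{i+1}=j$,
$$M^d_{i+1}-M^d_i=\mathbb E[\psi\mid j\in J,\ x_j]=a(j)+w(j)r_i(j),$$
where
$$q\,a(j)=\mathbb E[\psi\mathbf 1_{j\in J}],\qquad q\,\Sigma_i(j,j)\,w(j)=\mathbb E[\psi\mathbf 1_{j\in J}\,r_i(j)].$$
Since $|J|$ is fixed, the entries of $a$ sum to zero. It follows that $\mathbb E(\sum_{j\in J}a(j))^2\le q|a|^2$. By regularity, $\mathbb E(\sum_{j\in J}w(j)r_i(j))^2\le\kappa q|w|^2$. Cauchy–Schwarz now gives
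$$q|a|^2=\mathbb E\Big[\psi\sum_{j\in J}a(j)\Big]\le\tfrac12\sqrt q\,|a|,\qquad \frac q\kappa|w|^2\le\mathbb E\Big[\psi\sum_{j\in J}w(j)r_i(j)\Big]\le\tfrac12\sqrt{\kappa q}\,|w|.$$
Thus $|a|,|w|\le\frac12\kappa^{3/2}\sqrt{N/(d-i)}$. The values $(d-i)^{-1/2}$, over at most $b$ distinct $d>i$, sum to at most $2\sqrt b$. The averaged vectors therefore have norm at most $\kappa^{3/2}\sqrt{N/b}$, and $M$ is a $\beta$-score with $\beta^2=2\kappa^3$.

*The clipping error.* For fixed $T$ and $W$, define
$$g(h,y,x_{T\cup W})=\mathbb E[\rho(U)-\rho(\tilde U)],$$
with the expectation over the order and the sibling only. For every fixed record, Lemma 1 gives $\mathbb EU^2\le(1+\sqrt{22}\beta)^2\le33\beta^2$. Also $\mathbb E\tilde U^2\le\beta^2$. Since $|\rho(z)|\le z^2/(4R)$, we have $|g|\le17\kappa^3/R$ everywhere.

Now suppose that the record itself is replaced by $x^T$. Given $(h,y,x_T,V_L)$, its unrevealed attributes then have the same law as those of its sibling. Hence $\mathbb E\,g(h,y,(x^T)_{T\cup W})=0$. By the definition of $\Delta$,
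$$\mathbb E\,g(h,y,x_{T\cup W})\le\frac{34\kappa^3}{R}\,\Delta(T,T\cup W).$$
Average over $T$ and $W$, and combine this with (4) and (7). ∎

**Proof of Theorem 1.** Put $\Delta_p=\Delta(t_p,t_{p+1})$ for $p<K$, and $\Delta_p=0$ for $p\ge K$. Since $e^{-23/32}<\frac12$, any $23\kappa^2$ consecutive stages at least halve the number of masked attributes. The window in Lemma 3 has size at most $s_p/2$, so (5) gives
$$\Delta(t_p,t_p+N)\le\Delta_p+\dots+\Delta_{p+23\kappa^2-1}.$$
Summing Lemma 3 over the long stages and (6) over the short ones,
$$\sum_p\Delta_p\le2RK\varepsilon+\frac{782\kappa^5}{R}\sum_p\Delta_p.$$
With $R=1564\kappa^5$ we get $\sum_p\Delta_p\le4RK\varepsilon$. By Lemma 2 and (5),
$$\mathrm{Adv}_{\rm MI}\le\eta+\Delta(0,m)\le\eta+C\kappa^7\log m\cdot\varepsilon.$$

For the other inequality, imputation leaves $\mathcal Q$ unchanged. So both $(h,y,x)$ and $(h,y,x^T)$ are within $\mathrm{Adv}_{\rm MI}$ of $\mathcal Q$, and hence within $2\,\mathrm{Adv}_{\rm MI}$ of each other. ∎

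### 4.2 An Efficient Attack

We use Freedman's inequality [11]. If a mean-zero martingale $Z$ has increments bounded by $b$ in absolute value, and $V$ is the sum of their conditional variances, then
$$\Pr[|Z|\ge z,\ V\le v]\le2\exp\Big(-\frac{z^2}{2(v+bz)}\Big).$$

**Lemma 4.** *Let $\mathcal D$ be $\kappa$-regular, let $\tilde x\leftarrow\mathcal D(\cdot\mid y,x_T)$, and let $|u|\le1$. Then*
$$\Pr\big[|\langle u,\tilde x-\mathbb E\tilde x\rangle|\ge z\big]\le6e^{-z/(6\kappa^2)}.$$

*Proof.* We may assume that $u$ is a unit vector supported on the $N$ masked attributes. Reveal all of them in random order. By (1), the Doob martingale of $\langle u,\tilde x\rangle$ has increments $(\Gamma_i^\top u)(j)r_i(j)$. These are bounded by $2\kappa^2$, and
$$V\le\kappa^4\sum_ju(j)^2E_j,\qquad\text{where } E_j=\sum_{i:\,j\in W_i}\frac1{N_i}.$$
Let $G_j$ be the number of unrevealed attributes just before $j$ is revealed. It is uniform on $[N]$, and $E_j\le1+\ln(N/G_j)$. So $\mathbb Ee^{E_j/2}\le2\sqrt e<4$. By convexity $\mathbb Ee^{V/(2\kappa^4)}\le4$, and therefore $\Pr[V>\kappa^2z]\le4e^{-z/(2\kappa^2)}$. Now apply Freedman's inequality with $v=\kappa^2z$. ∎

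**Proof of Theorem 2(a).** Let $f(x)$ be the probability that $\mathcal A$ accepts $(h,y,x)$. Reveal all attributes in random order, and let $F_t$ be the mean of $f$ under $\mathcal D$ given $y$ and the first $t$ of them. By Lemma 2, $\mathbb E[F_m-F_0]\ge\delta$ for a member. The adversary picks one of the $K$ stages uniformly at random.

In a long stage $p$, it runs the attack of Section 3.2 with $t=t_p$, $N=s_p$, $L=b_p$ and $M_i=F_{t+i}$. Then $16\kappa^2\le N/L\le32\kappa^2$. We have $a_i=0$ and $w_i(j)=\mathrm{Cov}(f,x_j)/\Sigma_i(j,j)$, with the covariance taken under $\mathcal D(\cdot\mid y,x_T,V_i)$. For every unit vector $v$,
$$\mathrm{Cov}(f,\langle v,x\rangle)\le\tfrac12\sqrt\kappa.$$
Hence $|w_i|\le\frac12\kappa^{3/2}$, and $M$ is a $\sqrt\kappa$-score. In particular, $u=u_L$ has norm at most 1.

In a short stage, the adversary announces mask size $s_p$ and picks a masked attribute $j$ at random. The change in $F$ on revealing $j$ has the form $U=u(j)r_0(j)$ with $|u(j)|\le\frac12$. The adversary compares this statistic with $\theta$ as before, and (4) holds with $M_L-M_0=F_{t_p+1}-F_{t_p}$.

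In every stage, Lemmas 1 and 4 and Freedman's inequality give
$$\Pr[|U|\ge z]+\Pr[|\tilde U|\ge z]\le C_\kappa e^{-c_\kappa z}.\tag{8}$$
With $R=C_\kappa\log(K/\delta)$, the error term in (4) is at most $\delta/(2K)$. The main terms telescope, so their average over the stages is at least $\delta/K$. The advantage is therefore at least $\delta/(4RK)$.

It remains to compute the ball. The entries of $w_i$, $\Gamma_i$ and $\mu_L$ are conditional means, or conditional covariances divided by variances of size at least $1/\kappa$. Polynomially many oracle calls estimate them all to any inverse polynomial accuracy. Products of the inverses in (2) have bounded norm, so errors grow by at most a polynomial factor. We can thus ensure that, except with probability $\delta/(100RK)$, the computed affine function is within $\delta/(100K)$ of the exact one on the whole cube. Since clipping is 1-Lipschitz, the advantage remains at least $\delta/(8RK)$. ∎

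### 4.3 Relation to Overfitting

**Corollary 1.** *Let $\mathcal D$ be $\kappa$-regular, with a conditional sampler. If a learner's expected test error exceeds its expected training error by at least $\eta+\delta$, then both bounds of Theorem 2 are attained with polynomially many label-only queries to the classifier.*

*Proof.* The MI adversary that accepts when $h(x)=y$ has advantage equal to this gap [3]. ∎

On regular data, then, the connection between overfitting and AAI reported in [1] holds for all classifiers once the attacker may abstain.

## 5. Related Work

The MI experiment and the first reductions between MI and AI are due to Yeom et al. [3], and Salem et al. [4] organize these and related games. Their reductions from MI lose a factor that depends on the number of possible values of the hidden data, which is exponential in the size of the mask. Levi and Dagan [12] turn an MI test with a low false positive rate into exact reconstruction, on data distributions designed by the adversary. We keep the given distribution and allow any advantage above the label term, but obtain only approximate inference. Work in the other direction bounds reconstruction and attribute risk under differential privacy [15, 16].

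Portions, siblings and AAI come from Zhao et al. [1]. Our baseline follows the imputation comparison of Jayaraman and Evans [5] and the self-comparison principle of Cohen et al. [13]. Abstention is standard in privacy auditing [14].

The closest mathematical results come from distribution testing. Building on Canonne et al. [17], Chen et al. [18, Lemma 1.2] consider a distribution on the cube that is $\delta$-far from uniform. They show that random restrictions at some scale have mean vectors of expected norm at least $\delta/\log^{O(1)}(m/\delta)$. We share their use of random restrictions at geometrically spaced scales.

Their statement does not by itself give an attack, for two reasons. A large mean vector need not give a large success probability: mixing a point mass of weight $m^{-1/2}$ into the uniform distribution gives a mean vector of norm 1. Also, the mean would be taken under the member's law given the model, which the attacker cannot in general sample. Our results bound success probabilities, identify the exact logarithmic loss, allow correlated attributes, and give an efficient reduction.

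Revealing attributes in random order is the coordinate localization of Chen and Eldan [10]. Lemma 1 is in the spirit of martingale decoupling [20], but holds for each fixed record. Fefferman et al. [19] study when the loss in the hybrid argument can be avoided for restricted classes of distinguishers. We allow every distinguisher and relax the prediction task instead.

## 6. Conclusion

On regular binary data, and apart from what the label reveals, membership inference and weighted approximate attribute inference are equivalent up to a tight factor of $\log m$. In this setting a successful membership audit is evidence that attributes leak beyond imputation, even when exact attribute inference fails. The leak is a statistical edge and need not amount to recovery of the record. We have not optimized the constants or tested the attack empirically. The best dependence on $\kappa$, and extensions to very sparse or continuous attributes, remain open.

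## Appendix A. Plain Balls

**Proof of Theorem 2(b).** Fix a stage in the proof of part (a), with its vector $u$ and statistic $U$. Expand the magnitudes of the entries of $u$ in binary:
$$u=u^{(0)}+\dots+u^{(\Lambda)}+u'.$$
Here $u^{(l)}$ has entries in $\{0,\pm2^{-l}\}$, $|u^{(l)}|\le|u|$, and the entries of $u'$ are at most $2^{-\Lambda}$ in absolute value. Halfspaces with normal $\pm u^{(l)}$ are plain balls. Let $U^{(l)}$ and $\tilde U^{(l)}$ be the statistics with $u^{(l)}$ in place of $u$. Pointwise,
$$U\le\sum_l\mathrm{clip}(U^{(l)})+(\Lambda+2)R\sum_l\mathbf 1\big[|U^{(l)}|\ge R\big]+|\rho(U)|+2m2^{-\Lambda}.\tag{9}$$
If every $|U^{(l)}|$ is below $R$, this follows from the expansion. Otherwise it follows from $U\le R+|\rho(U)|$, because the first sum is at least $-(\Lambda+1)R$.

Take expectations in (9).

- The term $\mathbb E\,\mathrm{clip}(U^{(l)})$ equals $2R$ times the advantage of the random-threshold attack with normal $u^{(l)}$, minus $\mathbb E\rho(\tilde U^{(l)})$.
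- The term $\Pr[|U^{(l)}|\ge R]$ equals the sum of the advantages of the two balls $\{\pm U^{(l)}\ge R\}$, plus $\Pr[|\tilde U^{(l)}|\ge R]$.

Choose $\Lambda$, and then $R$, as sufficiently large multiples of $\log(m/\delta)$, depending on $\kappa$. By (8) and Lemma 4, the terms that are not advantages total at most $\delta/(2K)$. The average of $\mathbb EU$ over the stages is at least $\delta/K$. So an explicit nonnegative combination of advantages of plain attacks, with total weight $O(\Lambda^2R)$, is at least $\delta/(2K)$. Choosing among these attacks in proportion to their weights gives advantage $\Omega(\delta/(K\Lambda^2R))$, as claimed.

The implementation expands the estimated vector $u$. The argument uses only $|u|<2$, the mean and tail of $U$, and the centering of each $\tilde U^{(l)}$. Inverse polynomial accuracy and failure probability preserve these well enough to keep half of the advantage. ∎

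## Appendix B. Low False Positive Rates

**Proof of Theorem 3.** Constants in this proof depend on $\kappa$. By regularity, each attribute value has conditional probability at least $1/(4\kappa)$. By independence, the residual $r(j)$ does not change until $j$ is revealed, and $1/(2\kappa)\le|r(j)|\le2$.

We may assume $\tau>0$, which forces $\lambda\le m\ln4\kappa$. Put $s^*=\lfloor\lambda/(2\ln4\kappa)\rfloor$, so that $1\le s^*\le m/2$. Reveal attributes in random order until $s^*$ remain. Split these steps into $K'=\lceil\log_2(m/s^*)\rceil\le C\log(m/\lambda)$ stages, each of which reveals at most half of the remaining attributes.

Let $F_t$ be the probability of $A_{h,y}$ under $\mathcal D$, given $y$ and the first $t$ attributes. Write
$$F_{t+1}/F_t=1+Y_t,\qquad Y_t=w_t(j_{t+1})\,r(j_{t+1}),$$
taking $w_t=0$ if $F_t=0$. The ratio lies in $[0,4\kappa]$ for both values of the attribute, so $|w_t(j)|\le2\kappa$.

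Fix $h$, $y$ and $x\in A_{h,y}$. Then $F_0\le e^{-\lambda}$ and $F_{m-s^*}\ge(4\kappa)^{-s^*}\ge e^{-\lambda/2}$. Since $\ln(1+z)\le z-cz^2$ on $(-1,4\kappa]$,
$$\lambda/2\le\sum_t(Y_t-cY_t^2).\tag{10}$$

Consider a stage $p$ of length $L$. Index its steps from 0, and apply (2) with all remaining attributes as the window. Here $\Gamma_i$ is the identity on $W_i$, so $u_{i+1}=(w_0+\dots+w_i)/N_{i+1}$ on $W_i$. Put $Q_p=\sum_i|w_i|^2/N_i$. Since $L\le N_L$ and $N_i\le2N_L$, the restriction of $u_{i+1}$ to $W_i$ has entries bounded by $2\kappa$ and squared norm at most $2Q_p$.

Let $u^{[p]}$ be the restriction of $u_L$ to $W_L$, and put $U^{[p]}=\langle u^{[p]},r\rangle$. Identity (3) is purely algebraic, so it applies with $Y_i$ in place of $M_{i+1}-M_i$. It shows that $\sum_iY_i-U^{[p]}$ is a martingale sum with increments bounded by $C$ and total conditional variance at most $CQ_p$. Moreover, $Y_i^2$ is bounded, has conditional mean at least $c|w_i|^2/N_i$, and has conditional variance at most $C|w_i|^2/N_i$.

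With $Q=\sum_pQ_p$, inequality (10) therefore becomes
$$\lambda/2\le\sum_pU^{[p]}-4\gamma Q+Z'.$$
Here $\gamma>0$ is a constant, and $Z'$ is a mean-zero martingale sum with increments bounded by $C$ and total conditional variance $V\le CQ$. For a small constant $\nu>0$ we have $\mathbb E\exp(\nu Z'-\nu^2V)\le1$. By Markov's inequality, $Z'\le2\gamma Q+C$ with probability at least $\frac12$. On this event, for $\lambda$ large enough,
$$\sum_p\big(U^{[p]}-\gamma|u^{[p]}|^2\big)\ge\lambda/4,$$
so some summand is at least $\lambda/(4K')$.

The adversary picks $p$ uniformly and announces the mask size reached at the end of that stage. It orders the known attributes at random, computes $u^{[p]}$, and outputs
$$B=\big\{z:\ \langle u^{[p]},z-\mu\rangle\ge\gamma|u^{[p]}|^2+\lambda/(4K')\big\},$$
where $\mu$ is the mean of the masked attributes given $y$. This ball contains the member with probability at least $\tau/(2K')$.

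For the sibling $\tilde x$, Hoeffding's lemma gives $\mathbb E\exp(2\gamma\langle u,\tilde x-\mu\rangle)\le\exp(2\gamma^2|u|^2)$ for every $u$. So the sibling lies in $B$ with probability at most $\exp(-\gamma\lambda/(2K'))$, whatever the adversary's view. ∎

## Appendix C. Separations between Inference Notions

In parts (a) and (b), the learner draws a uniformly random set $I\subseteq[m]$ of size $\ell=\lceil\log_2n\rceil+7$. We call $x_I$ the *address* of $x$. Both bounds hold for every fixed mask $S$, whose size we denote by $s$.

**Proof of Theorem 4(a).** The model stores one parity per record in a retrieval table (cf. [21]). Different records use parities of very different lengths, so no mask size suits many of them.

Let $K_0=\lfloor\frac13\log_2m\rfloor$. For each address $z$, draw a scale $p$ uniformly from $[K_0]$, and then a uniform set $J_z\subseteq[m]\setminus I$ of size $\lfloor m2^{-p}\rfloor$. Put $\chi(x)=\prod_{j\in J_{x_I}}x_j$. Let $F(z)$ be the value of $\chi$ on a uniformly chosen training record with address $z$, or a random sign if there is none. The model consists of $I$, the sets $J_z$ and the table $F$.

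The challenge member is the record chosen for its address with probability $\gamma\ge1-n2^{-\ell}\ge0.99$, independently of its value. The parities of the other records are independent uniform signs, independent of their addresses. So, given the sets, the pair $(F,x)$ has density
$$1+\gamma F(x_I)\chi(x)$$
with respect to the uniform measure. Accepting when $F(x_I)=\chi(x)$ gives MI advantage $\gamma/2\ge0.49$.

Let $\pi_B$ be the fraction of $\{-1,1\}^S$ that lies in $B$. The advantage of an AAI adversary equals
$$\gamma\,\mathbb E\big[F(x_I)\chi(x)\,(\mathbf 1_B(x_S)-\pi_B)\big],$$
where now $x$ is uniform and independent of the model. Condition on the model, the adversary's coins and $x_{T\cup I}$. Put $J=J_{x_I}\cap S$ and $Y=|J|$. There are three cases.

- If $Y=0$ and $S\cap I=\emptyset$, the conditional expectation is zero.
- If $Y\ge1$, it is $\pm\hat g(J)$, a Fourier coefficient of the indicator $g$ of a halfspace in the free attributes. A halfspace is monotone or antitone in each variable, so $|\hat g(J)|\le|\hat g(\{j\})|$ for every $j\in J$. By Parseval's identity, $|\hat g(J)|\le Y^{-1/2}$.
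- If $Y=0$ and $S\cap I\ne\emptyset$, it is at most 1.

Given the scale $p$, the set $J_{x_I}$ is uniform among subsets of $[m]$ of its size. Thus $Y$ is hypergeometric, with mean $\nu_p\in[s2^{-p-1},s2^{-p}]$ and variance at most $\nu_p$. Markov's and Chebyshev's inequalities give
$$\mathbb E\big[Y^{-1/2};\,Y\ge1\mid p\big]\le\min\big\{\nu_p,\ 4/\nu_p+\sqrt{2/\nu_p}\big\}.$$
These bounds sum to $O(1)$ over $p$, so the second case contributes $O(1/K_0)$.

If $s\le m^{2/3}$, the third case has probability at most $s\ell/m=O(m^{-1/6})$. If $s>m^{2/3}$, every $\nu_p$ is at least $m^{1/3}/2$, and $\Pr[Y=0]=O(m^{-1/3})$. The total is $O(1/\log m)$. ∎

**Proof of Theorem 4(b).** The model is $I$ together with the list of training addresses. Checking the list gives MI advantage at least $1-n2^{-\ell}\ge0.99$.

The attributes in $S\setminus I$ are uniform and independent of the adversary's view and of $x_I$. We may therefore couple the member and its sibling to agree on them. Let $i=|S\cap I|$. The two Hamming distances to the guess then share an independent $\mathrm{Binomial}(s-i,\frac12)$ summand and differ by at most $i$. They fall on different sides of the radius with probability $O(i/\sqrt s)$. For $i\le s/2$ this follows from the largest binomial probability, and for $i>s/2$ it is trivial. Since $\mathbb Ei=s\ell/m$, the advantage is $O(\ell/\sqrt m)$. ∎

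**Proof of Theorem 4(c).** Let the label $y$ be uniform on $\{\lceil m/2\rceil,\dots,m\}$. Given $y$, let $x$ be uniform on a binary linear code of dimension $y$, written with signs.

For a random code of dimension $y$, a fixed set of $t$ attributes fails to determine the codeword with probability at most $2^{y-t}$. These bounds sum to at most $2/m$ over $t\ge y+\log_2m$. So we can fix the codes such that, for all such $t$, a random set of $t$ attributes determines the codeword except with probability $2/m$.

The model is a uniformly random subset $H$ of the cube, to which the training vectors are added. Testing whether $x\in H$ gives MI advantage at least $\frac12-n2^{-m/2}\ge0.49$.

Let an AAI adversary see $t$ attributes. It can simulate the other training records itself, so we may assume that only $x$ was added to $H$. There are three cases.

- If $t\ge y+\log_2m$, the sibling equals $x$ except with probability $2/m$.
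- If $t\le y-4\log_2m$, then given $(y,x_T)$ the record is uniform on a set $\Phi$ of at least $m^4$ codewords. The pair $(H,x)$ has density $1+\zeta(x)$ with respect to the uniform measure, under which the values $\zeta(z)=2\cdot\mathbf 1_H(z)-1$ are independent signs. There are at most $2^{m^2}$ halfspaces on the cube. By the maximal inequality for sub-Gaussian variables, the advantage is at most
$$\mathbb E\max_B\frac1{|\Phi|}\sum_{z\in\Phi}\zeta(z)\big(\mathbf 1_B(z_S)-\pi_B\big)\le\sqrt{\frac{2\ln2^{m^2}}{|\Phi|}}\le\frac2m,$$
where $\pi_B$ is now the fraction of $\Phi$ that lies in $B$.
- The remaining labels have total probability $O(\log m/m)$.

Adding the three cases proves the bound. ∎
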